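# The Density of Likelihood Zeros in Log-Linear Models: Girth and Perfect Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each entry of a sufficient margin of a hierarchical log-linear model is the total of a slice of the table. We ask how large the proportion of zero counts in every such slice may be before the maximum likelihood estimate (MLE) can fail to exist, the numbers of levels being arbitrary. For every model with at most two-factor interactions, the threshold is exactly $1-2^{2-g}$, where $g$ is the girth of the interaction graph. For the model of no $K$-factor effect, $K\ge3$, the threshold is at least $1/(K-1)$, with equality whenever $K-1$ is a prime power. The tables without an MLE at density $1/(K-1)$ are precisely those whose zeros form a perfect code made of boxes. For any model with $m\ge 2$ generators of size at most $t$, the threshold is at least $\max\{1/(m-1),2^{1-t}\}$, and exponential dependence on $t$ cannot be avoided. These results follow from three conditions for the estimability of individual interactions, each with the best possible constant.

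## 1 Introduction

Whether the MLE of a log-linear model exists depends only on the positions of the zero counts. Two extreme cases have long been understood. The MLE exists if there are no zeros, and it does not exist if an entire slice is empty, so that a sufficient margin vanishes. Between them lie the patterns that Haberman (1974) called pathological, which destroy the MLE and leave all margins positive.

Rinaldo (2006) develops algorithms that locate these *likelihood zeros* in a given table. That report also gives two conditions under which no search is needed: the design matrix restricted to the positive cells has the same rank as the whole matrix (Lemma 4.1), or the model is decomposable and its margins are positive (Corollary 5.7). We study how far such guarantees can be extended.

Positivity of the margins says that the proportion of zeros in every slice is less than 1. For a model $\Delta$, let $\tau(\Delta)$ be the largest number that can replace 1 in this condition and guarantee the MLE, for all numbers of levels. Our main results are the following.

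1. If $\Delta$ has at most two-factor interactions and the shortest cycle of its interaction graph has length $g$, then $\tau(\Delta)=1-2^{2-g}$. The value is $1/2$ for a complete graph on three or more factors, $3/4$ for a square grid and $15/16$ for a hexagonal grid. The formula extends to a larger class, which we call peelable (Theorem 3.4).

2. Under the model of no $K$-factor effect, the MLE exists if the proportion of zeros in every line of the table is below $1/(K-1)$. Hamming codes show that this is optimal when $K-1$ is a prime power, and asymptotically optimal in general (Theorem 5.1). We also characterize the extremal tables (Theorem 5.3). Haberman's $2^3$ example is the smallest of them.

3. Every hierarchical model has a positive threshold, which can be bounded below by the number of generators alone or by their size alone (Theorems 4.2 and 4.4).

These are worst-case statements: many tables with more zeros do have an MLE. We do not determine the threshold in item 2 exactly when $K-1$ is not a prime power.

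Section 2 defines the threshold and reviews earlier work. Section 3 proves the girth formula, and Section 4 treats general hierarchical models. Section 5 describes the connection with perfect codes and shows that the rank condition falls short of the exact thresholds found here.

### 1.1 Notation

Let $\mathcal K=\{1,\dots,K\}$ be the set of factors. Factor $k$ has a set $\mathcal I_k$ of $I_k\ge2$ levels, and $\mathcal I=\prod_k\mathcal I_k$ is the set of cells. A table is a vector $\mathbf n\in\mathbb N^{\mathcal I}$. For $h\subseteq\mathcal K$, an *$h$-slice* is a set of cells $x$ obtained by fixing $x_h=(x_k)_{k\in h}$. A *$k$-line* is a $(\mathcal K\setminus\{k\})$-slice.

We write $\langle f\rangle_B$ for the average of a function $f$ over a set $B$, and $\|f\|^2$ for the average of $f^2$ over its whole domain. The positive and negative parts of $f$ are $f^+$ and $f^-$.

Let $\mathcal W_h$ be the space of functions that depend only on $x_h$. The orthogonal projection $\mathrm P_h$ onto $\mathcal W_h$ averages over $h$-slices. The interaction space $\mathcal U_h$ consists of the functions in $\mathcal W_h$ with average zero on every $k$-line, $k\in h$, and $\mathrm S_h$ is the orthogonal projection onto it. The spaces $\mathcal U_h$ are mutually orthogonal, and (Darroch and Speed, 1983)

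$$\mathrm P_h=\sum_{h'\subseteq h}\mathrm S_{h'}. \tag{1}$$

A hierarchical model is a simplicial complex $\Delta$ on $\mathcal K$ containing all singletons. Its maximal faces $d$ are its *generators*, and its log-linear subspace is

$$\mathcal M_\Delta=\sum_{d}\mathcal W_d=\bigoplus_{h\in\Delta}\mathcal U_h .$$

The two-element faces are the edges of the interaction graph $\mathcal G(\Delta)$. For $w\subseteq\mathcal K$, the induced model is $\Delta_w=\{h\in\Delta\colon h\subseteq w\}$. A model is *pairwise* if its generators have size at most 2. The model of no $K$-factor effect, $\partial_K$, consists of all proper subsets of $\mathcal K$.

## 2 Sampling Zeros and Maximum Likelihood Estimation

Sampling is Poisson, or product-multinomial with sampling subspace contained in $\mathcal M_\Delta$. The extended MLE is the same in both cases.

### 2.1 Existence of the MLE and Estimable Interactions

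Call $f\in\mathcal M_\Delta$ a *certificate* for $\mathbf n$ if $f\ge0$ and $f$ vanishes on every cell with a positive count. We use two known facts (Haberman, 1974, Theorem 2.3; Rinaldo, 2006, Theorem 2.4 and Section 4.1).

- The MLE exists if and only if 0 is the only certificate.
- The support of the extended MLE, called the *facial set* $\mathcal F$, is the set of cells at which all certificates vanish.

The extended MLE therefore gives finite estimates of the log-means $\mu(x)$ exactly for $x\in\mathcal F$.

**Definition 2.1.** The interaction $h\in\Delta$ is *estimable* from $\mathbf n$ if, for $\mu\in\mathcal M_\Delta$, the term $\mathrm S_h\mu$ is determined by the restriction of $\mu$ to $\mathcal F$.

**Lemma 2.2.** *The certificates span the space of functions in $\mathcal M_\Delta$ that vanish on $\mathcal F$. Hence $h$ is estimable if and only if $\mathrm S_hf=0$ for every certificate $f$.*

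*Proof.* Adding finitely many certificates gives a certificate $f_0$ that is positive everywhere outside $\mathcal F$. If $f\in\mathcal M_\Delta$ vanishes on $\mathcal F$, then $f+cf_0$ is a certificate for large $c$. ■

In particular, the MLE exists if and only if every interaction is estimable.

### 2.2 Zero Densities

**Definition 2.3.** Let $\delta_h(\mathbf n)$ be the largest proportion of zero cells in an $h$-slice, and put $\delta_\Delta(\mathbf n)=\max_{h\in\Delta}\delta_h(\mathbf n)$. The *threshold* of $\Delta$ is

$$\tau(\Delta)=\inf\{\delta_\Delta(\mathbf n)\colon \text{the MLE does not exist for }\mathbf n\},$$

where the infimum ranges over all tables with all numbers of levels.

If $h\subseteq h'$, every $h$-slice is a disjoint union of $h'$-slices, so

$$\delta_h(\mathbf n)\le\delta_{h'}(\mathbf n). \tag{2}$$

Thus $\delta_\Delta$ can be computed from the generators alone. It is less than 1 exactly when the sufficient margins are positive.

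### 2.3 Literature Review

Birch (1963) proved that the MLE exists for tables without zeros. Haberman (1974) gave the general criterion used above and the first pathological table. Glonek, Darroch and Speed (1988) showed that positive margins always suffice only for decomposable models. In our notation, $\tau(\Delta)=1$ if and only if $\Delta$ is decomposable. This is the result closest to ours, and the theorems below make it quantitative.

Eriksson et al. (2006), Rinaldo (2006) and Fienberg and Rinaldo (2012) identify likelihood zeros with faces of the marginal cone, and give many examples and algorithms. Wang, Rauh and Massam (2019) approximate these faces in large models. Bogdan, Bosy and Skalski (2022) study the sample size at which the MLE exists with high probability, and Johnson and Sullivant (2023) the smallest sample size at which it can exist. We know of no earlier determination of $\tau(\Delta)$ for a non-decomposable model.

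Several of our tools are borrowed.

- The certificate in Lemma 3.1 is a cycle inequality of Barahona and Mahjoub (1986), with levels grouped as in Eriksson et al. (2006).
- Exchanging two cells across a separating set on which they agree is familiar from Markov bases (Dobra, 2003) and disagreement percolation (van den Berg, 1993).
- Alternating sums over a subcube are a standard way of bounding supports; compare Nisan and Szegedy (1994) and Kahle (2010).
- For Hamming codes and character sums, see MacWilliams and Sloane (1977).

## 3 Graph Theory and the Density of Likelihood Zeros

A set $w\subseteq\mathcal K$ with $|w|\ge3$ is a *hole* of $\Delta$ if the generators of $\Delta_w$ are the edges of a cycle through all of $w$. Let $g(\Delta)$ be the smallest size of a hole, with $g(\Delta)=\infty$ if there is none. For a pairwise model, $g(\Delta)$ is the girth of $\mathcal G(\Delta)$. We put $2^{-\infty}=0$.

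### 3.1 Likelihood Zeros Along a Hole

**Lemma 3.1.** *Let $w$ be a hole of size $g$ whose factors have even numbers of levels. There is a table with $\delta_\Delta(\mathbf n)=1-2^{2-g}$ from which no edge of the hole is estimable.*

*Proof.* Number the factors of $w$ as $1,\dots,g$ in cyclic order. Let $s_k(x_k)$ equal $+1$ on half of the levels of factor $k$ and $-1$ on the rest. For $k<g$, call the edge $\{k,k+1\}$ *violated* at $x$ if $s_k\ne s_{k+1}$. Call $\{g,1\}$ violated if $s_g=s_1$.

The number $\nu(x)$ of violated edges is odd, so

$$f=\nu-1=\frac12\Big(g-2-\sum_{k<g}s_ks_{k+1}+s_gs_1\Big)\ge0 .$$

Let $\mathbf n$ be 1 where $\nu=1$ and 0 elsewhere. Then $f$ is a certificate, and $\mathrm S_ef\neq0$ for every edge $e$ of the hole.

Fix the levels at the two ends of an edge $e$. The $2^{g-2}$ choices of the remaining signs correspond bijectively to the sets of violated edges that have odd size and agree with the given status of $e$. Exactly one choice has $\nu=1$ if $e$ is violated, and $g-1$ choices do otherwise. Hence $\delta_e(\mathbf n)=1-2^{2-g}$.

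Finally, $\mathbf n$ depends only on $x_w$, so $\delta_h=\delta_{h\cap w}$. For $h\in\Delta$, the set $h\cap w$ is contained in an edge of the hole, and (2) completes the proof. ■

### 3.2 Estimability of an Edge

An edge $\{u,v\}$ is *free* if it lies in exactly one generator $d$. Let $\mathcal G'$ be the graph obtained from $\mathcal G(\Delta)$ by deleting this edge and the vertices of $R=d\setminus\{u,v\}$. Put

$$g_{uv}=1+\operatorname{dist}_{\mathcal G'}(u,v).$$

If $g_{uv}$ is finite, the vertices of a shortest path from $u$ to $v$ in $\mathcal G'$ form a hole. Indeed, the path and the edge $\{u,v\}$ form a cycle without chords. If this cycle is a triangle, it is not a face, because its third vertex is outside $d$. Therefore

$$g_{uv}\ge g(\Delta). \tag{3}$$

Let $\Delta-uv$ be the model obtained by removing all faces that contain both $u$ and $v$.

**Theorem 3.2.** *Let $\{u,v\}$ be a free edge of a hierarchical model $\Delta$, contained in the generator $d$. If*

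$$\delta_d(\mathbf n)<1-2^{2-g_{uv}},$$

*then every certificate lies in $\mathcal M_{\Delta-uv}$, so all interactions containing $\{u,v\}$ are estimable. If $g_{uv}<\infty$ and all $I_k$ are even, the conclusion fails for some table with $\delta_\Delta(\mathbf n)=1-2^{2-g_{uv}}$.*

*Proof.* The last statement is Lemma 3.1 applied to the hole just described.

For the first, write a certificate as $f=\varphi+\psi$, where $\varphi\in\mathcal W_d$ and $\psi$ is a sum of functions in the spaces $\mathcal W_{d'}$ of the other generators. Fix levels $a,a'$ of $u$, levels $b,b'$ of $v$, and a combination $\rho$ of levels of $R$. Define

$$\kappa=\varphi(a,b',\rho)+\varphi(a',b,\rho)-\varphi(a,b,\rho)-\varphi(a',b',\rho).$$

Let $X$ and $Y$ be the sets of positive cells in the $d$-slices $(a,b,\rho)$ and $(a',b',\rho)$. Put $\ell=g_{uv}-1$. By hypothesis, the proportions $\alpha$ and $\beta$ that $X$ and $Y$ occupy in their slices both exceed $2^{1-\ell}$.

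Suppose first that $\ell<\infty$. For $1\le i\le\ell-1$, let $L_i$ be the set of vertices at distance $i$ from $u$ in $\mathcal G'$. These sets are pairwise disjoint and do not meet $d$. Let $\alpha_i$ and $\beta_i$ be the proportions of the level combinations of $L_i$ that occur in $X$ and in $Y$. A set is contained in the product of its projections, so

$$4^{1-\ell}<\alpha\beta\le\prod_{i=1}^{\ell-1}\alpha_i\beta_i .$$

Hence $\alpha_i\beta_i>1/4$ for some $i$, and then $\alpha_i+\beta_i>1$. There are therefore cells $x\in X$ and $y\in Y$ that agree on $L=L_i$. Let $A$ be the set of vertices at distance less than $i$ from $u$ in $\mathcal G'$.

If $\ell=\infty$, take any $x\in X$ and $y\in Y$, let $L=\emptyset$, and let $A$ be the component of $u$ in $\mathcal G'$.

In both cases put $B=\mathcal K\setminus(A\cup L\cup R)$. Then $u\in A$, $v\in B$, and $\{u,v\}$ is the only edge of $\mathcal G(\Delta)$ between $A$ and $B$. Consequently every generator $d'\ne d$ misses $A$ or misses $B$.

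Let $x'$ agree with $x$ on $A$ and with $y$ elsewhere, and let $y'$ agree with $y$ on $A$ and with $x$ elsewhere. If $d'$ misses $A$, then $(x'_{d'},y'_{d'})=(y_{d'},x_{d'})$. If $d'$ misses $B$, then $(x'_{d'},y'_{d'})=(x_{d'},y_{d'})$, because $x$ and $y$ agree on $L\cup R$. Thus $\psi(x')+\psi(y')=\psi(x)+\psi(y)$. Since $f(x)=f(y)=0$,

$$\kappa=f(x')+f(y')-f(x)-f(y)\ge0 .$$

The same argument with $b$ and $b'$ exchanged gives $\kappa\le0$. So $\kappa=0$ for all choices of levels. Fixing $a'$ and $b'$, this expresses $\varphi(a,b,\rho)$ as a sum of terms each of which omits $a$ or omits $b$. Hence $f\in\mathcal M_{\Delta-uv}$, and Lemma 2.2 applies. ■

### 3.3 Pairwise and Peelable Models

**Definition 3.3.** A model is *peelable* if all its edges can be removed by successive operations $\Delta\mapsto\Delta-uv$, each applied to an edge that is free at that stage.

Pairwise models are peelable, since all their edges are free. A saturated model is peelable: remove the edges at one factor, which stays in a single generator throughout, and then pass to the next factor. More generally, a model in which any two generators share at most one factor is peelable, because its generators can be treated separately.

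**Theorem 3.4.** *If $\Delta$ is peelable, in particular if it is pairwise, then*

$$\tau(\Delta)=1-2^{2-g(\Delta)} .$$

*Proof.* If $g(\Delta)<\infty$, the upper bound is Lemma 3.1. Otherwise it follows by taking a table with an empty slice.

For the lower bound, we first show that $g(\Delta-uv)\ge g(\Delta)$ whenever $\{u,v\}$ is free, with generator $d$. Let $w$ be a hole of $\Delta-uv$. If $w$ does not contain both $u$ and $v$, it is a hole of $\Delta$.

Otherwise the edge $\{u,v\}$ divides the cycle on $w$ into two shorter chordless cycles of $\mathcal G(\Delta)$. Each is a hole of $\Delta$ unless it is a triangle belonging to $\Delta$. Suppose that both are such triangles, say $\{u,v,c\}$ and $\{u,v,c'\}$. Then $c,c'\in d$, so $\{c,c'\}$ is an edge of $\Delta-uv$. It is a chord of the cycle on $w$, which is impossible. So $\Delta$ has a hole of size at most $|w|$, as claimed.

Now let $\delta_\Delta(\mathbf n)<1-2^{2-g(\Delta)}$ and let $f$ be a certificate. By (2), (3) and the claim, Theorem 3.2 applies at every stage of the peeling. At the end, $f=\sum_kf_k(x_k)$. Since $\sum_k\min f_k=\min f\ge0$, constants can be moved among the terms so that every $f_k\ge0$. If $f_k(a)>0$ for some level $a$, the slice $x_k=a$ contains only zeros, contrary to $\delta_\Delta(\mathbf n)<1$. Hence $f=0$. ■

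**Example 3.5.** Under $[12][13][23]$, the MLE exists for any three-way table in which more than half of the cells of each line are positive. Under $[12][23][34][14]$, it exists if more than a quarter of the cells of each slice of a generator are positive. The eleven-factor model in Example 5.2 of Rinaldo (2006) is not pairwise, but its generators share at most one factor and its smallest hole has size 4. Its threshold is therefore also $3/4$. ■

## 4 General Hierarchical Models

A model of higher order need not have a free edge. In this section we give two further conditions for estimability, which apply to every hierarchical model.

### 4.1 The Number of Generators

**Lemma 4.1.** *Let $d_1,\dots,d_r$ be the generators containing the factor $j$, and put $e_i=d_i\setminus\{j\}$. For a certificate $f$ and levels $a,b$ of $j$, let $D=f(a,\cdot)-f(b,\cdot)$, a function of the other factors. Then*

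$$\|D\|^2\le\sum_{i=1}^r\|\mathrm P_{e_i}D\|^2\le\Big(\sum_{i=1}^r\delta_{d_i}(\mathbf n)\Big)\|D\|^2 . \tag{4}$$

*Equality on the left implies $\sum_i\mathrm P_{e_i}D=D$.*

*Proof.* The terms of $f$ that do not involve $j$ cancel, so $D\in\sum_i\mathcal W_{e_i}$. Let $c_h$ be the number of indices $i$ with $h\subseteq e_i$. Then $c_h\ge1$ whenever $\mathrm S_hD\ne0$, and by (1),

$$\sum_i\|\mathrm P_{e_i}D\|^2=\sum_hc_h\|\mathrm S_hD\|^2\ge\|D\|^2 .$$

Equality forces $c_h=1$ whenever $\mathrm S_hD\neq0$, and then $\sum_i\mathrm P_{e_i}D=\sum_hc_h\mathrm S_hD=D$.

Next, let $B$ be an $e_i$-slice of the domain of $D$. Exchanging $a$ and $b$ if necessary, assume $\langle D\rangle_B\ge0$. Let $p$ be the proportion of $B$ on which $D>0$. At each such point $f(a,\cdot)>0$, because $f(b,\cdot)\ge0$. These points therefore correspond to zeros in the $d_i$-slice $\{a\}\times B$, and $p\le\delta_{d_i}(\mathbf n)$. By the Cauchy–Schwarz inequality,

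$$\langle D\rangle_B^2\le\langle D^+\rangle_B^2\le p\,\langle (D^+)^2\rangle_B\le\delta_{d_i}(\mathbf n)\,\langle D^2\rangle_B . \tag{5}$$

Averaging over $B$ and summing over $i$ gives the right side of (4). ■

**Theorem 4.2.** *Let $\Delta$ be a hierarchical model.*

*i. If $\sum_{d\ni j}\delta_d(\mathbf n)<1$, the sum being over generators, then no certificate depends on factor $j$. Hence all interactions containing $j$ are estimable.*

*ii. Suppose that, for each $w\notin\Delta$, some factor of $w$ lies in at most $r$ generators of $\Delta_w$. Then $\tau(\Delta)\ge1/r$. In particular, a model with $m\ge2$ generators has $\tau(\Delta)\ge1/(m-1)$.*

*Proof.* Part *i.* follows from (4), which forces $D=0$ for all $a$ and $b$.

For part *ii.*, let $\delta_\Delta(\mathbf n)<1/r$ and suppose that $f$ is a nonzero certificate. Let $w$ be the set of factors on which $f$ depends. Since $f$ is positive on an entire $w$-slice, $w\notin\Delta$.

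Regard $f$ as an element of $\mathcal M_{\Delta_w}$. It is a certificate for the table $\mathbf n'$ on the factors $w$ that is 0 on the support of $f$ and 1 elsewhere. Moreover, $\delta_h(\mathbf n')\le\delta_h(\mathbf n)$ for $h\subseteq w$. Apply part *i.* to $\mathbf n'$ and a factor lying in at most $r$ generators of $\Delta_w$. It shows that $f$ does not depend on that factor, contradicting the choice of $w$.

Finally, $\Delta_w$ has at most $m$ generators. If $w\notin\Delta$, any one of them omits a factor of $w$, and that factor lies in at most $m-1$ generators. ■

The constant 1 in part *i.* is best possible for every number $s\ge2$ of generators containing $j$, even when all margins are positive.

**Example 4.3.** Consider $s$ factors, indexed by $\mathbb Z_s$ and taking levels in $\mathbb Z_s$. Define

$$C_s(x)=\frac1s\sum_{l\in\mathbb Z_s}\cos\Big(\frac{2\pi}s\sum_k(k-l)x_k\Big)=\begin{cases}\cos\big(\frac{2\pi}s\sum_kkx_k\big)&\text{if }\sum_kx_k=0\text{ in }\mathbb Z_s,\\[2pt]0&\text{otherwise.}\end{cases} \tag{6}$$

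The $l$-th summand does not depend on $x_l$, so $C_s\in\mathcal M_{\partial_s}$. Also $C_s(0)=1$, and each line contains at most one point of the support of $C_s$.

As in the Lawrence lifting of a matrix, add a factor $j$ with levels $\sigma=\pm1$, and put

$$f(\sigma,x)=|C_s(x)|+\sigma C_s(x).$$

Then $f\ge0$, $f\in\mathcal M_{\partial_{s+1}}$, and $f$ depends on $j$. Let $\mathbf n$ vanish exactly on the support of $f$. Every line contains at most one zero. Thus all margins are positive, and each of the $s$ generators containing $j$ has $\delta_d(\mathbf n)=1/s$. ■

### 4.2 The Size of the Generators

**Theorem 4.4.** *Let $\Delta$ be a hierarchical model.*

*i. A generator $d$ is estimable if $\delta_d(\mathbf n)<2^{1-|d|}$. For each value $|d|\ge2$, there is a model for which this constant cannot be increased.*

*ii. If all generators have size at most $t$, then $\tau(\Delta)\ge2^{1-t}$. For each $t\ge3$, some such model has $\tau(\Delta)\le3^{-\lfloor t/3\rfloor}$.*

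*Proof.* Let $f$ be a certificate, and let $h\ne\emptyset$ be maximal among the sets with $\mathrm S_hf\ne0$. We show that

$$\delta_h(\mathbf n)\ge2^{1-|h|}. \tag{7}$$

This gives the first assertion of part *i.* It also gives the first assertion of part *ii.*, since a nonzero constant certificate forces $\delta_\Delta(\mathbf n)=1$.

Put $\varphi=\mathrm S_hf$. For level combinations $x,y$ of $h$, let

$$\kappa(x,y)=\sum_{e\subseteq h}(-1)^{|e|}\varphi(y_e,x_{h\setminus e}).$$

Since $\varphi\in\mathcal U_h$, the average of $\kappa(x,y)$ over $y$ is $\varphi(x)$. The function $\varphi$ is nonzero and has mean zero, so we can choose $x,y$ with $\kappa(x,y)>0$.

By maximality, every other nonzero component of $f$ omits a factor of $h$, and its alternating sum vanishes. Hence, for every level combination $z$ of $\mathcal K\setminus h$,

$$\sum_{e\subseteq h}(-1)^{|e|}f(y_e,x_{h\setminus e},z)=\kappa(x,y)>0 .$$

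As $f\ge0$, for each $z$ one of the $2^{|h|-1}$ terms with $|e|$ even is positive. Some even $e$ therefore serves for at least a proportion $2^{1-|h|}$ of all $z$. This proves (7).

For sharpness in part *i.*, let $d$ consist of $t\ge2$ binary factors. Add one factor whose levels are the vectors $z\in\{0,1\}^t$ of even weight, and let $f(x,z)$ be the indicator of $x=z$. The contrast $\sum_x(-1)^{x_1+\dots+x_t}f(x,z)$ equals 1 for every $z$. Hence $f\in\mathcal M_{\partial_{t+1}}$ and $\mathrm S_df\ne0$. A table vanishing exactly on the support of $f$ has $\delta_d=2^{1-t}$.

The model required in part *ii.* is constructed in Example 5.4. ■

## 5 The Model of No $K$-Factor Effect and Perfect Codes

Throughout this section $K\ge3$. The slices of the generators of $\partial_K$ are the lines of the table. We write $\mathrm E_k=\mathrm P_{\mathcal K\setminus\{k\}}$ for averaging along $k$-lines. Every unsaturated hierarchical model is contained in $\partial_K$, so its MLE exists whenever the MLE under $\partial_K$ does.

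### 5.1 The Threshold

**Theorem 5.1.** *Consider the model $\partial_K$.*

*i. Suppose that the margins are positive and that, in $K-1$ of the $K$ directions, the proportion of zeros in every line is less than $1/(K-1)$. Then the MLE exists. For every $K\ge3$, this fails if "less than" is replaced by "at most".*

*ii. If $q$ is the largest prime power not exceeding $K-1$, then*

$$\frac1{K-1}\le\tau(\partial_K)\le\frac1q .$$

*In particular, $\tau(\partial_K)=1/(K-1)$ when $K-1$ is a prime power, and $K\tau(\partial_K)\to1$ as $K\to\infty$.*

*Proof.* Let $j$ be the remaining direction. By Theorem 4.2, a certificate does not depend on $j$. If it were nonzero, some $j$-line would contain only zeros. Sharpness is Example 4.3 with $s=K-1$. This proves part *i.* and the lower bound in part *ii.*

The plane $\mathbb F_q^2$ has $q+1\le K$ one-dimensional subspaces. Choose nonzero vectors $v_1,\dots,v_K$ so that each of these subspaces contains at least one of them. Give every factor the levels $\mathbb F_q$, and put

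$$Z=\Big\{x\in\mathbb F_q^K\colon\sum_kx_kv_k=0\Big\}.$$

Each line of the table contains at most one point of $Z$. If $\chi$ is a nontrivial additive character of $\mathbb F_q$, then

$$\mathbf 1_Z(x)=\frac1{q^2}\sum_{\lambda\in\mathbb F_q^2}\operatorname{Re}\chi\Big(\sum_kx_k\,(\lambda\cdot v_k)\Big).$$

For each $\lambda$ there is a $k$ with $\lambda\cdot v_k=0$, and the corresponding summand does not depend on $x_k$. So $\mathbf 1_Z\in\mathcal M_{\partial_K}$. A table with zero set $Z$ has zero density $1/q$ and no MLE. The limit follows from the prime number theorem. ■

When $K=q+1$, the set $Z$ is the Hamming code of length $q+1$.

### 5.2 The Extremal Tables

**Definition 5.2.** Let $q=K-1$, not necessarily a prime power. A *box* is a set $T_1\times\dots\times T_K$ with $T_k\subset\mathcal I_k$ and $|T_k|=I_k/q$. A *perfect box code* is a union of $q^{K-2}$ boxes, any two of which have disjoint sides $T_k$ in at least three coordinates.

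If every factor has $q$ levels, boxes are single cells, and this is the usual notion of a perfect single-error-correcting code of length $q+1$. Splitting each level into equally many levels turns such a code into a perfect box code for a larger table.

**Theorem 5.3.** *Let $q=K-1$, and suppose that the proportion of zeros in every line of $\mathbf n$ is at most $1/q$. The MLE under $\partial_K$ fails to exist if and only if the zero set $Z$ of $\mathbf n$ is a perfect box code. In that case every certificate is a multiple of $\mathbf 1_Z$.*

*Proof.* Suppose that $Z$ is a perfect box code. The cells within Hamming distance 1 of a given box make up a proportion

$$q^{-K}\big(1+K(q-1)\big)=q^{2-K}$$

of the table. These neighborhoods are disjoint for distinct boxes, so they partition $\mathcal I$. It follows that exactly one line through a cell outside $Z$ meets $Z$, and that every line meeting $Z$ has a proportion $1/q$ of its cells in $Z$. Thus $\sum_k\mathrm E_k\mathbf 1_Z$ equals $1/q$ outside $Z$ and $K/q=1+1/q$ on $Z$. Hence

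$$\mathbf 1_Z=\sum_k\mathrm E_k\mathbf 1_Z-\frac1q\in\mathcal M_{\partial_K},$$

and the MLE does not exist.

Conversely, let $f$ be a nonzero certificate. Every factor $j$ lies in $q$ generators, so both inequalities in (4) are equalities, for all $j$, $a$ and $b$. It follows that $\langle D\rangle_B^2=\langle D^2\rangle_B/q$ on every $k$-line $B$ with $k\ne j$. By the equality conditions in (5), the restriction of $D$ to $B$ is zero or has the form $\pm c\mathbf 1_T$, with $c>0$ and $|T|=I_k/q$. We now determine $f$ in three steps.

*Planes.* Fix all coordinates except $j$ and $k$, and regard $f$ as a matrix whose rows are $k$-lines. The difference of any two rows has constant sign, so the rows are totally ordered entrywise. The smallest row is zero, since otherwise $f$ would be positive on an entire $j$-line.

Comparing with this row, we find that each nonzero row is constant on its support, which has size $I_k/q$. These supports are nested and of equal size, so they coincide. The same holds for the columns. Hence the matrix is either zero or a positive constant times the indicator of a rectangle with sides $I_j/q$ and $I_k/q$.

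*Boxes.* Join two cells of the support of $f$ if they differ in one coordinate. For $x$ in the support, let $T_k(x)$ be the set of levels at which $f$ is positive on the $k$-line through $x$. By the previous step, $|T_k(x)|=I_k/q$, and neither $f$ nor any $T_k$ changes between joined cells. Changing one coordinate at a time, we see that the component of $x$ is the box $\prod_kT_k(x)$, and that $f$ is constant on it.

Two cells of the support at Hamming distance at most 2 lie in a common plane, hence in a common rectangle and a common component. So distinct components have disjoint sides in at least three coordinates.

*Counting.* Put $\gamma=\sum_k\mathrm E_kf-f$. The last statement of Lemma 4.1 shows that $\sum_{k\ne j}\mathrm E_kf-f$ does not depend on $j$. Neither does $\mathrm E_jf$. Since $j$ is arbitrary, $\gamma$ is constant.

On a box where $f=c$, we have $\gamma=Kc/q-c=c/q$. Thus $f$ takes the same value on all boxes, and we may assume that $c=1$ and $\gamma=1/q$. Averaging the definition of $\gamma$ gives $\langle f\rangle_{\mathcal I}=q^{-2}$. Each box occupies a proportion $q^{-K}$ of the table, so there are $q^{K-2}$ boxes. The support of $f$ is therefore a perfect box code.

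Since $\gamma>0$, every cell outside the support lies on a line that meets it. That line already has a proportion $1/q$ of zeros and can have no more. Hence the support of $f$ is all of $Z$. ■

**Example 5.4 (Small codes).** For $K=3$, a perfect box code consists of two boxes with complementary sides. The only three-way tables without an MLE at density $1/2$ are thus Haberman's pattern $\{000,111\}$ and those obtained from it by splitting and relabeling levels.

For $K=4$, the ternary Hamming code

$$0000,\ 0112,\ 0221,\ 1011,\ 1120,\ 1202,\ 2022,\ 2101,\ 2210$$

is a set of likelihood zeros in the $3^4$ table, although every line has at least two positive cells.

Now take $r$ disjoint blocks of four ternary factors. Let the generators be the sets consisting of three factors from each block. The product of the indicators of this code over the blocks belongs to the model. Each slice of a generator is a product of $r$ lines, so the support of this function occupies at most a proportion $3^{-r}$ of it. Taking $r=\lfloor t/3\rfloor$ completes the proof of Theorem 4.4. ■

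**Example 5.5 (Six levels).** Consider $q^{q+1}$ tables with at most one zero in each line, under the model $\partial_{q+1}$. The MLE can fail to exist for $q=2,3,4,5,7,8,9$, but it always exists for $q=6$.

By Theorem 5.3, a counterexample would give a perfect code with $6^5$ words of length 7. As Golomb and Posner (1964) observed, there is no such code. Some 36 of its words would agree in their last three coordinates. Their first four coordinates would define two orthogonal Latin squares of order 6, which do not exist by Tarry's theorem. ■

### 5.3 Comparison with the Rank Condition

The rank condition of Rinaldo (2006, Lemma 4.1) holds exactly when no nonzero element of $\mathcal M_\Delta$, of any sign, vanishes on all positive cells. The next result measures what is lost by ignoring signs.

**Proposition 5.6.** *If $\Delta$ has a minimal non-face of size $s$, the rank condition fails for some table with $\delta_\Delta(\mathbf n)=1/s$. For $\partial_K$, it holds whenever $\delta_{\partial_K}(\mathbf n)<1/K$.*

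*Proof.* Give the factors of the minimal non-face $w$ the levels $\mathbb Z_s$, and place zeros exactly where $\sum_{k\in w}x_k=0$. Every face omits a factor of $w$, so every slice of a face has a proportion $1/s$ of zeros. The function $C_s(x_w)$ from (6) is a nonzero element of $\mathcal M_\Delta$ that vanishes on the positive cells.

For the second statement, let $f\in\mathcal M_{\partial_K}$ vanish on the positive cells. By (1) and the Cauchy–Schwarz inequality on each line,

$$\|f\|^2\le\sum_k\|\mathrm E_kf\|^2\le K\,\delta_{\partial_K}(\mathbf n)\,\|f\|^2 ,$$

so $f=0$. ■

For $\partial_K$, the rank condition therefore has threshold exactly $1/K$, while the MLE exists at all densities below $1/(K-1)$. For any unsaturated model, the rank condition can fail at a density of at most $1/2$. By contrast, the threshold for existence in a pairwise model tends to 1 exponentially fast in the girth.

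**Remarks.**

1. Theorem 5.3 concerns tables that attain the density $1/(K-1)$. It does not give the value of the infimum $\tau(\partial_K)$ when $K-1$ is not a prime power. The first undecided case is $1/6\le\tau(\partial_7)\le1/5$.

2. The smallest threshold among models with generators of size at most $t$ is $1/2$ for $t=2$. For $t\ge3$ we have shown only that the infimum lies between $2^{1-t}$ and $3^{-\lfloor t/3\rfloor}$.

3. Peelability cannot be dropped from Theorem 3.4. The model $\partial_4$ has no hole, and yet $\tau(\partial_4)=1/3$.
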